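# The Echo of Competition: The Lasso Trade-off Curve Determines the Effect Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can two different collections of effect sizes give the Lasso the same trade-off between false and true positives? For Gaussian designs with linear sparsity, we show that this happens only for trivial reasons. Given the aspect ratio and the sparsity level, any arc of a single limiting trade-off curve determines the distribution of the effect magnitudes and the noise level up to a common factor. This holds for every prior with a finite second moment, with or without noise, and on both sides of the Donoho–Tanner transition. Inside the Lasso Crescent of Wang, Yang and Su, we also find the exact resolution of this inverse problem. If two curves are within $e^{-\Lambda}$ of each other, then the ratios between effect sizes under the two priors agree to within $O(1/\Lambda)$ on average. The bound is uniform over all priors, and its order cannot be improved. Our proofs treat state evolution as a free boundary problem for the heat equation.

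## 1 Introduction

Suppose that $\boldsymbol y=\boldsymbol X\boldsymbol\beta+\boldsymbol z$, where $\boldsymbol X$ is an $n\times p$ design, $\boldsymbol\beta$ is sparse, and $\boldsymbol z$ is noise. The Lasso (Tibshirani, 1996) selects the support of

$$\widehat{\boldsymbol\beta}(\lambda)=\operatorname*{argmin}_{\boldsymbol b}\ \tfrac12\|\boldsymbol y-\boldsymbol X\boldsymbol b\|^2+\lambda\|\boldsymbol b\|_1 .$$

As $\lambda$ varies, a curve is traced by the true positive proportion and the false discovery proportion,

$$\mathrm{TPP}_\lambda=\frac{\#\{j:\beta_j\ne0,\ \widehat\beta_j(\lambda)\ne0\}}{\#\{j:\beta_j\ne0\}},\qquad \mathrm{FDP}_\lambda=\frac{\#\{j:\beta_j=0,\ \widehat\beta_j(\lambda)\ne0\}}{\#\{j:\widehat\beta_j(\lambda)\ne0\}} .$$

For Gaussian designs with linear sparsity, the possible locations of this curve are well understood. Su, Bogdan and Candès (2017) found its sharp lower boundary. Wang, Yang and Su (2022) showed that noiseless curves are confined to a region they call the *Lasso Crescent*. Equal effects give its upper edge, and extremely heterogeneous effects approach its lower edge. Wang, Yang, Bu and Su (2020) found all the points that can be reached when noise is allowed.

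This paper asks the reverse question, in the spirit of Kac (1966): *how much of the effect size distribution can be read back from the curve?* The question arises from the discovery of Wang et al. (2022) that the curve responds to effect size heterogeneity even without noise. Their Lemma 4.2, the closest result we know of, answers it for one curve: a noiseless curve on the upper edge must come from effects of equal magnitude. That argument uses extremality and does not apply to other curves.

There is good reason to expect a loss of information. At each $\lambda$, the Lasso behaves like soft thresholding at $\alpha$ standard deviations of an effective noise of size $\tau$. Someone who sees the data and the fitted coefficients can estimate $\tau$ (Bayati et al., 2013) and use empirical Bayes methods (Hidmi and Weinstein, 2026). The curve, however, reveals $\alpha$ and hides $\tau$. Moreover, $\tau$ is generated by the competition among the unknown effects, and it changes along the path. If $\tau$ could be any function of $\alpha$, then every prior could reproduce every curve.

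Nevertheless, nothing is lost except the signs and the unit of measurement. We show this from two perspectives. The first is *rigidity* (Theorem 1): an arbitrarily short arc determines the law of the effect magnitudes and the noise level, up to a common factor. The second is *stability* (Theorem 2): inside the Crescent, two curves are close if and only if the priors are close in an explicit scale-free distance, and the sharp modulus of the inverse map is $1/\log$. Wang et al. (2022) ask for a formal definition of effect size heterogeneity. Our results show that a definition which determines the curve must retain the whole distribution of magnitudes modulo scale.

The reason is that the selection probability solves a heat equation, with the threshold as space and the effective noise as time. The Lasso path is an unknown moving boundary in this plane. The trade-off curve prescribes the temperature on the boundary, and state evolution prescribes the weighted heat content behind it. These two conditions are enough to determine both the boundary and the solution.

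### 1.1 Organization

Sections 2 and 3 state the results on rigidity and stability. Section 4 proves rigidity, through an estimate that also drives stability. Section 5 gives explicit examples, and Section 6 lists some open questions. The remaining proofs are in the appendix.

## 2 Rigidity of the Trade-off Curve

We adopt the working hypotheses of Wang et al. (2022), with $\boldsymbol X,\boldsymbol\beta,\boldsymbol z$ independent.

*Design.* The entries of $\boldsymbol X$ are i.i.d. $\mathcal N(0,1/n)$, and $n/p\to\delta\in(0,\infty)$.

*Coefficients.* The $\beta_j$ are i.i.d. copies of a prior $\Pi$ with $\mathbb E\Pi^2<\infty$ and $\mathbb P(\Pi\neq0)=\epsilon\in(0,1)$. We write $M$ for $|\Pi|$ conditioned on $\Pi\ne0$.

*Noise.* The $z_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma\ge0$.

A *model* is a pair $(\Pi,\sigma)$. All models share the same $\delta$ and $\epsilon$, and positive constants $c,C$ depend only on these two numbers unless stated otherwise.

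Let $W$ be an independent standard normal variable, with density $\phi$ and distribution function $\Phi$. Let $\eta_t$ be soft thresholding at $t$. Put $\alpha_0=0$ if $\delta\ge1$, and otherwise let $\alpha_0$ solve $2\mathbb E(W-\alpha_0)_+^2=\delta$. We use the following result from approximate message passing theory.

**Lemma 2.1** (Bayati and Montanari, 2012; Su et al., 2017, Lemmas A.1 and A.2). *For each $\lambda>0$, the equations*

$$\tau^2=\sigma^2+\tfrac1\delta\,\mathbb E\big(\eta_{\alpha\tau}(\Pi+\tau W)-\Pi\big)^2,\qquad \lambda=\alpha\tau\Big(1-\tfrac1\delta\,\mathbb P(|\Pi+\tau W|>\alpha\tau)\Big)\tag{2.1}$$

*have a unique solution with $\tau>0$ and $\alpha>\alpha_0$. Put $U=\mathbb P(|\Pi+\tau W|>\alpha\tau)$ and $V=2(1-\epsilon)\Phi(-\alpha)$. Then $(\mathrm{TPP}_\lambda,\mathrm{FDP}_\lambda)$ converges in probability to*

$$(\mathrm{tpp},\mathrm{fdp})=\big((U-V)/\epsilon,\ V/U\big),$$

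*uniformly over $\lambda$ in compact subsets of $(0,\infty)$.*

Each limit point determines $U$ and $\alpha$, because

$$U=\frac{\epsilon\cdot\mathrm{tpp}}{1-\mathrm{fdp}},\qquad 2(1-\epsilon)\Phi(-\alpha)=U\cdot\mathrm{fdp}.\tag{2.2}$$

### 2.1 Identifying the effect sizes

**Definition 2.2.** The *trade-off curve* $\Gamma(\Pi,\sigma)$ is the set of points $(\mathrm{tpp},\mathrm{fdp})$ over all $\lambda>0$. Two models are *proportional* if, for some $r>0$, $|\Pi_2|$ has the law of $r|\Pi_1|$ and $\sigma_2=r\sigma_1$.

The curve is only a subset of the plane: its points are not labeled by $\lambda$. Proportional models clearly have the same curve. Our first theorem is a strong converse.

**Theorem 1.** *Fix $0<\lambda_{\min}<\lambda_{\max}<\infty$. Suppose that the arcs traced by two models over $[\lambda_{\min},\lambda_{\max}]$ have infinitely many points in common. Then the models are proportional. In particular, any arc of $\Gamma(\Pi,\sigma)$ determines the law of $|\Pi|$ and the value of $\sigma$ up to a common factor.*

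**Remark 2.3.** The priors may be discrete or continuous, unbounded, or have mass arbitrarily near zero. The theorem also separates noise from competition: no noiseless prior reproduces an arc of a noisy curve.

Combining Theorem 1 with Lemma 2.1 gives a statement about the random paths.

**Corollary 2.4.** *Suppose that two models are not proportional. For all but finitely many $\lambda\in[\lambda_{\min},\lambda_{\max}]$, there is $\nu>0$ such that, with probability tending to one, the pair $(\mathrm{TPP}_\lambda,\mathrm{FDP}_\lambda)$ of the first model is at distance at least $\nu$ from the entire path of the second model over $[\lambda_{\min},\lambda_{\max}]$.*

### 2.2 Locating the optimal penalty

In the noisy case, the proof begins by finding the point of the curve where the estimation error is smallest. The limit of $\|\widehat{\boldsymbol\beta}(\lambda)-\boldsymbol\beta\|^2/p$ is $\delta(\tau^2-\sigma^2)$ (Bayati and Montanari, 2012), and it is a bowl-shaped function of $\lambda$ (Mousavi et al., 2013). Its minimizer can be located from selection errors alone.

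**Proposition 2.5.** *Let $\sigma>0$. The limiting mean squared error is minimized at exactly one point of $\Gamma(\Pi,\sigma)$. This point is the unique maximizer along the curve of*

$$\mathrm{fdp}\cdot\frac{\phi(\alpha)}{\Phi(-\alpha)},$$

*where $\alpha$ is computed from (2.2).*

## 3 The Interior of the Lasso Crescent

We now ask what an approximately known curve reveals. Let

$$\psi(\alpha)=2(1-\epsilon)\,\mathbb E(W-\alpha)_+^2+\epsilon(1+\alpha^2).$$

A model is in the *Crescent regime* if $\sigma=0$ and $\min_{\alpha\ge0}\psi(\alpha)\le\delta$. This is the noiseless case at or below the Donoho–Tanner transition, and it includes all $\delta\geq1$. In this regime we write $\Gamma(\Pi)$ for the curve and $\alpha_*$ for the largest root of $\psi=\delta$.

The upper edge $\Gamma^\nabla$ of the Crescent is the curve of a constant $M$. The lower edge $\Gamma^\Delta$ is given by equations (2.4)–(2.6) of Wang et al. (2022). Equivalently, it is the curve obtained for $\alpha>\alpha_*$ from

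$$U^\Delta(\alpha)=\gamma+2(1-\gamma)\Phi(-\alpha),\qquad\text{where}\quad \gamma(1+\alpha^2)+2(1-\gamma)\,\mathbb E(W-\alpha)_+^2=\delta.\tag{3.1}$$

Priors near the lower edge spread over arbitrarily many orders of magnitude, so no single normalization makes them comparable. We compare ratios of effects instead.

**Definition 3.1.** Let $Q$ be the quantile function of $M$. For $a,b\in(0,1)$, put $h_\Pi(a,b)=Q(\min\{a,b\})/Q(\max\{a,b\})$. Define

$$d(\Pi_1,\Pi_2)=\int_0^1\!\!\int_0^1|h_{\Pi_1}-h_{\Pi_2}|\,da\,db .$$

Thus $d\le1$, and $d=0$ exactly when the laws of $M_1$ and $M_2$ agree up to scale. For curves, let $\operatorname{dist}$ be the Hausdorff distance in the maximum norm. It is at most the largest vertical gap between the curves.

**Theorem 2.** *In the Crescent regime, the following statements hold.*

*(a) For all priors $\Pi_1,\Pi_2$ and all $\Lambda\geq1$,*

$$\operatorname{dist}\big(\Gamma(\Pi_1),\Gamma(\Pi_2)\big)\le e^{-\Lambda}\quad\Longrightarrow\quad d(\Pi_1,\Pi_2)\le C/\Lambda .$$

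*(b) For every $\Lambda\ge1$, there are two priors with nonzero effects in $[1,2]$ whose curves are within $e^{-\Lambda}$ and for which $d(\Pi_1,\Pi_2)\ge c/\Lambda$.*

*(c) As $d(\Pi_1,\Pi_2)\to0$, the distance between the curves tends to zero, uniformly over all pairs of priors.*

Part (a) needs no bound on the smoothness, the support, or the dynamic range of the priors. Together with part (c), it shows that $\Pi\mapsto\Gamma(\Pi)$ is uniformly continuous in both directions, as a bijection from magnitude distributions modulo scale onto the set of curves.

Wang et al. (2022, Remark 2.2) give families of priors that approach the lower edge. We can now describe all such families. With $M'$ an independent copy of $M$, let

$$H(\Pi)=\int_0^1\!\!\int_0^1h_\Pi\,da\,db=\mathbb E\,\frac{\min\{M,M'\}}{\max\{M,M'\}} .$$

**Corollary 3.2.** *In the Crescent regime, $\Gamma(\Pi_l)\to\Gamma^\Delta$ if and only if $H(\Pi_l)\to0$. Likewise, $\Gamma(\Pi_l)\to\Gamma^\nabla$ if and only if $H(\Pi_l)\to1$.*

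## 4 Proofs for Rigidity

We first rewrite (2.1) as a free boundary problem. Let

$$P(\mu,x)=\mathbb P(|\mu+W|>x),\qquad R(\mu,x)=\mathbb E(\eta_x(\mu+W)-\mu)^2 .$$

Recall that $\partial_\mu R=2\mu(1-P)$. For $x>0$, the risk $R$ therefore increases strictly in $|\mu|$, from $R(0,x)=2\mathbb E(W-x)_+^2$ to $1+x^2$. With $s$ in the role of $\log\tau$, define

$$G(s,x)=\mathbb E\,P(e^{-s}\Pi,x),\qquad \rho(s,x)=\mathbb E\,R(e^{-s}\Pi,x).$$

Subscripts $s$ and $x$ denote partial derivatives, and subscripts $1$ and $2$ label models. Direct differentiation gives the heat equation in self-similar variables:

$$G_s=G_{xx}+xG_x,\qquad G(s,0)=1.\tag{4.1}$$

Stein's unbiased risk formula for soft thresholding (Donoho and Johnstone, 1995) gives

$$\rho=\mathbb E\min\{(e^{-s}\Pi+W)^2,x^2\}+2G-1=2\int_0^xyG(s,y)\,dy+2G-1.\tag{4.2}$$

For $x>0$ we have $G_s<0$, and hence

$$\rho_x=2(xG+G_x),\qquad \rho_s\le2G_s<0.\tag{4.3}$$

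We have $-1<G_x<0$, and each higher $x$-derivative of $G$ is bounded by an absolute constant. Also, $G=1-\int_{-x}^x\mathbb E\phi(y-e^{-s}\Pi)\,dy$ is real analytic in $(s,x)$. Indeed, $\phi(y-\mu)$ is bounded when $y$ lies in a compact subset of $\mathbb C$ and $\mu$ or $-\mu$ has argument in $[-\pi/8,\pi/8]$. Finally, any $C^2$ function $F$ satisfies

$$\int_0^xy\,(F''+yF')\,dy=xF'(x)+(x^2-1)F(x)+F(0)-2\int_0^xyF\,dy.\tag{4.4}$$

The first equation in (2.1) reads $\rho(s,\alpha)+\delta\sigma^2e^{-2s}=\delta$. Write $s(\alpha)$ for its solution. By (4.2), the two boundary conditions are

$$G(s(\alpha),\alpha)=U(\alpha),\qquad \int_0^\alpha xG(s(\alpha),x)\,dx+U(\alpha)=\frac{1+\delta-\delta\sigma^2e^{-2s(\alpha)}}2.\tag{4.5}$$

Rescaling the model adds a constant to $s(\alpha)$ and leaves $U(\alpha)$ unchanged.

The next lemma describes the boundary. Its monotonicity assertions are essentially known (Mousavi et al., 2013; Wang et al., 2022). A full proof is in Appendix A.1.

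**Lemma 4.1.** *Let $I=(\alpha_*,\infty)$ in the Crescent regime, where $\alpha_*>\alpha_0$, and let $I=(\alpha_0,\infty)$ otherwise. Then $s$ and $U$ are defined and analytic on $I$. The map $\lambda\mapsto\alpha$ is an increasing homeomorphism from $(0,\infty)$ onto a half-line in $I$. On $I$,*

$$U'+\alpha U=s'N,\qquad\text{where}\quad N=\delta-(1+\alpha^2)U-\alpha G_x(s(\alpha),\alpha)>0.\tag{4.6}$$

*(a) In the Crescent regime, the half-line is all of $I$, $s'>0$, and $-\alpha U<U'<0$. As $\alpha\downarrow\alpha_*$, we have $s\to-\infty$ and $\mathrm{tpp}\to1$. Both $\mathrm{tpp}$ and $\mathrm{fdp}$ decrease in $\alpha$ with limit zero, and $U\le(1+\delta)/\alpha^2$.*

*(b) Otherwise, $s'$ has exactly one zero $\alpha^\circ$ in $I$. It corresponds to some $\lambda>0$, and $s''(\alpha^\circ)>0$.*

*Proof of Proposition 2.5.* By (4.6), $(U/\phi)'=s'N/\phi$. So $U/\phi$ and $\tau$ have the same unique minimizer $\alpha^\circ$. The quantity in the proposition equals $2(1-\epsilon)\phi/U$. ∎

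The following two lemmas carry the main argument.

**Lemma 4.2.** *Consider two models in the Crescent regime. Let $\bar\alpha>\alpha_*$ and $\xi>0$. If $|U_1-U_2|\le\xi$ on $(\alpha_*,\bar\alpha]$, then*

$$\int_0^{\bar\alpha}x\,\big|G_1(s_1(\bar\alpha),x)-G_2(s_2(\bar\alpha),x)\big|\,dx\le C\bar\alpha^4\sqrt\xi .$$

**Lemma 4.3.** *Consider two models outside the Crescent regime with $U_1\equiv U_2$. Then they have the same $\alpha^\circ$, and $G_1(s_1(\alpha^\circ),\cdot)=G_2(s_2(\alpha^\circ),\cdot)$.*

We deduce the theorem first and then prove the lemmas.

*Proof of Theorem 1.* By (2.2), a common point of the curves has the same $\alpha$ and $U$ in both models. Thus $U_1=U_2$ at infinitely many points of a compact subset of $I_1\cap I_2$. By analyticity, $U_1=U_2$ throughout $I_1\cap I_2$.

Suppose that only one model, say the first, is in the Crescent regime. Then $\mathrm{tpp}_1\to1$ as $\alpha\downarrow\alpha_*$. But $\alpha_*\in I_2$, so $\mathrm{tpp}_2(\alpha_*)<1$, a contradiction.

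Therefore either Lemma 4.2 applies for every $\xi>0$, or Lemma 4.3 applies. In both cases, after rescaling the models, there is an $\alpha$ with $s_1(\alpha)=s_2(\alpha)=0$ such that $G_1(0,\cdot)=G_2(0,\cdot)$ on an interval. By analyticity, $|\Pi_1+W|$ and $|\Pi_2+W|$ have the same law. Since

$$\mathbb E\cos(t(\Pi_i+W))=e^{-t^2/2}\,\mathbb E\cos(t\Pi_i),$$

so do $|\Pi_1|$ and $|\Pi_2|$. Then (4.5) gives $\sigma_1=\sigma_2$. ∎

### 4.1 The Crescent regime

Here the free boundary starts at $s=-\infty$. The positive and negative parts of $G_1-G_2$ are subsolutions of (4.1), by the standard convexity argument behind Kato's inequality. Either part can gain mass through the boundary. The key observation is that (4.5) allows only the *larger* part to do so. The smaller part therefore decays, and it has had infinite time in which to decay.

*Proof of Lemma 4.2.* Put $\kappa=2(1+\bar\alpha^2)\xi$. We may assume $\kappa\le1$, since the integral is at most $\bar\alpha^2/2$. Rescale so that $s_1(\bar\alpha)=s_2(\bar\alpha)=0$.

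For $s\le0$, let $\alpha_i(s)$ be the inverse of $s_i$, and let $\theta(s)=\min\{\alpha_1(s),\alpha_2(s)\}$. This function is increasing and locally Lipschitz, with values in $(\alpha_*,\bar\alpha]$. Write $D=G_1-G_2$ and

$$m(s)=\int_0^{\theta}xD(s,x)\,dx,\qquad D^\circ(s)=D(s,\theta),\qquad f(s)=\theta D_x(s,\theta).$$

*Step 1: the mass controls the boundary value.* Fix $s$, and suppose that $\alpha_1(s)\le\alpha_2(s)$. Then $s_1(\theta)=s\ge s_2(\theta)$, so $F(x)=G_2(s_2(\theta),x)-G_2(s,x)$ is nonnegative. By (4.5),

$$D^\circ=F(\theta)+(U_1-U_2)(\theta),\qquad m=\int_0^\theta xF\,dx-(U_1-U_2)(\theta).$$

Hence $D^\circ\ge-\xi$ and $m\ge-\xi$. Moreover, $F$ is $1$-Lipschitz, $F\le1$, and $\theta>\alpha_*$, so $\int_0^\theta xF\,dx\ge cF(\theta)^2$. The case $\alpha_2(s)\le\alpha_1(s)$ is symmetric, with the signs reversed. Combining the two cases gives

$$m>\kappa\Rightarrow D^\circ\ge-\xi,\qquad m<-\kappa\Rightarrow D^\circ\le\xi,\qquad |m|\le\kappa\Rightarrow|D^\circ|\le C\sqrt\kappa.\tag{4.7}$$

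*Step 2: the smaller part decays.* Mollify $(t-2\xi)_+$ to obtain a smooth convex function $g$ that vanishes on $(-\infty,\xi]$ and satisfies $0\le g'\le1$ and $(t-2\xi)_+\le g(t)\le t_+$. Set

$$J_\pm(s)=\int_0^\theta x\,g(\pm D)\,dx,\qquad J=\min\{J_+,J_-\}.$$

These functions are locally Lipschitz, and $|J_+-J_--m|\le\xi\bar\alpha^2<\kappa$. By convexity, $g(\pm D)$ is a subsolution of the differential equation in (4.1), and it vanishes at $x=0$. So (4.4) gives, almost everywhere,

$$J_\pm'+2J_\pm\le\pm g'(\pm D^\circ)f+(\theta^2-1+\theta\theta')\,g(\pm D^\circ),$$

$$m'+2m=f+(\theta^2-1+\theta\theta')D^\circ .$$

Where $m>\kappa$, we have $J=J_-$, and the right side of the inequality for $J_-$ vanishes by (4.7). The same holds for $J_+$ where $m<-\kappa$. Writing $Z=\{s\le0:|m(s)|\le\kappa\}$, we obtain

$$J'+2J\le\Big(|f|+C\bar\alpha^2\sqrt\kappa\,(1+\theta')\Big)\mathbf 1_Z,\qquad |m'-f|\le C\bar\alpha^2\sqrt\kappa\,(1+\theta')\ \text{ on }Z.\tag{4.8}$$

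*Step 3: little flux enters during $Z$.* For $j=0,1,\dots$, let $S_j$ be the interval on which

$$\bar\alpha-(j+1)\sqrt\kappa\le s+\theta(s)\le\bar\alpha-j\sqrt\kappa .$$

These intervals cover $(-\infty,0]$, and $\int_{S_j}(1+\theta')\,ds=\sqrt\kappa$. By (4.1), both first derivatives of $xD_x$ are bounded by $C\bar\alpha^2$ for $0\le x\le\bar\alpha$. So $f$ oscillates by at most $C\bar\alpha^2\sqrt\kappa$ on $S_j$.

If $f$ has a zero in $S_j$, it follows that $\int_{S_j}|f|\le C\bar\alpha^2\kappa$. Otherwise $f$ has constant sign there, and (4.8) gives

$$\int_{S_j\cap Z}|f|=\Big|\int_{S_j\cap Z}f\Big|\le\Big|\int_{S_j\cap Z}m'\Big|+C\bar\alpha^2\kappa\le2\kappa+C\bar\alpha^2\kappa .$$

The last step holds because $m'\mathbf 1_Z$ is almost everywhere the derivative of $m$ truncated to $[-\kappa,\kappa]$.

Now $J$ is bounded, so $e^{2s}J(s)\to0$ as $s\to-\infty$. Also $s\le\min\{0,\bar\alpha-j\sqrt\kappa\}$ on $S_j$. Multiplying the first inequality in (4.8) by $e^{2s}$ and integrating, we get

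$$J(0)\le C\bar\alpha^2\kappa\sum_{j\ge0}e^{2\min\{0,\ \bar\alpha-j\sqrt\kappa\}}\le C\bar\alpha^3\sqrt\kappa\le C\bar\alpha^4\sqrt\xi .$$

At $s=0$ both cases of Step 1 apply, so $|m(0)|\le\xi$. Hence

$$\int_0^{\bar\alpha}x|D(0,x)|\,dx\le J_+(0)+J_-(0)+\xi\bar\alpha^2\le2J(0)+\kappa .\qquad∎$$

### 4.2 The noisy and supercritical regimes

Here the boundary has a turning point at $\alpha^\circ$, and we compare Taylor expansions there.

*Proof of Lemma 4.3.* Constants in this proof may depend on the models. By (4.6), $\alpha^\circ$ is the unique zero of $U'+\alpha U$, so the models share it. Rescale so that $s_1(\alpha^\circ)=s_2(\alpha^\circ)=0$. Put $D=G_1-G_2$ and $y=\alpha-\alpha^\circ$. Then $s_1(\alpha)=\kappa y^2+O(|y|^3)$ for some $\kappa>0$.

Suppose that the analytic function $D(0,\cdot)$ is not identically zero. It vanishes at $\alpha^\circ$ to some finite order $k\ge1$. Let $\zeta=\partial_x^kD(0,\alpha^\circ)\ne0$. By (4.1),

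$$\partial_s^j\partial_x^lD(0,\alpha^\circ)=\begin{cases}0,&2j+l<k,\\ \zeta,&2j+l=k.\end{cases}$$

Taylor's formula therefore gives

$$D(s_1(\alpha),\alpha)=\zeta y^k\sum_{2j+l=k}\frac{\kappa^j}{j!\,l!}+O(|y|^{k+1}),\qquad D_x(s_1(\alpha),\alpha)=O(|y|^{k-1}).\tag{4.9}$$

Let $\omega=s_1-s_2$. By (4.6),

$$\omega'=\frac{\alpha(U'+\alpha U)}{N_1N_2}\Big(G_{1,x}(s_1(\alpha),\alpha)-G_{2,x}(s_2(\alpha),\alpha)\Big).$$

The first factor is $O(|y|)$, and the second is $O(|y|^{k-1}+|\omega|)$. Since $\omega(\alpha^\circ)=0$, Gronwall's inequality yields $\omega=O(|y|^{k+1})$. Thus

$$0=U_1(\alpha)-U_2(\alpha)=D(s_1(\alpha),\alpha)+O(|y|^{k+1}).$$

This contradicts (4.9), because the sum there is positive. ∎

## 5 Illustrations

We give explicit examples in the Crescent regime.

### 5.1 Two priors that are hard to tell apart

Let $k\ge2$ and $T\sim\mathrm{Bin}(k-1,1/2)$. Let $T_1$ be the even member of $\{T,T+1\}$, and let $T_2$ be the odd member. Take

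$$M_i=\exp\big(\pi T_i/(8k)\big)\in[1,2].\tag{5.1}$$

Both $T_i$ are nondecreasing functions of $T$, so this is the quantile coupling. The difference $T_1-T_2$ is $\pm1$ according to the parity of $T$. Two independent copies of $T$ have opposite parities with probability $1/2$. On that event, $\log h_{\Pi_1}$ and $\log h_{\Pi_2}$ differ by $\pi/(4k)$. Hence

$$d(\Pi_1,\Pi_2)\ge\frac12\,e^{-\pi/8}\,\frac{\pi}{4k}\ge\frac1{4k}.\tag{5.2}$$

Yet the two curves are within $e^{-k/9}$ of each other for large $k$, as shown in Appendix A.3.

### 5.2 Approaching the edges

Let $K\to\infty$ and apply Corollary 3.2. If $\log M\sim\mathcal N(0,K)$, then $H\to0$, and the curve tends to the lower edge. If $M$ is uniform on $\{1,K\}$, then $H\to1/2$, and the curve tends to neither edge. Finally, let $M=K$ with probability $1/K$, and $M=1$ otherwise. The coefficient of variation diverges, but $H\to1$, so the curve tends to the *upper* edge.

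## 6 Discussion

We have shown that a Lasso trade-off curve records the entire distribution of effect magnitudes, together with the noise level, up to scale. Inside the Crescent, resolving the ratios of effects to accuracy $1/k$ requires, in the worst case, knowing the curve to an accuracy exponentially small in $k$. Such accuracy is also always sufficient.

Several questions remain. We have treated $\delta$ and $\epsilon$ as known, and we do not know whether an arc determines them too. Our stability theorem covers only the Crescent regime, because the proof of Lemma 4.3 is not quantitative. It would also be useful to have an intrinsic description of the increasing curves in the Crescent that arise from a prior. Finally, the argument relies on the identity (4.2) for soft thresholding, and it is unclear which other penalties are rigid in the same way.

## A Technical Proofs

### A.1 Proof of Lemma 4.1

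*Solutions.* Fix $\alpha>0$. The function $s\mapsto\rho(s,\alpha)+\delta\sigma^2e^{-2s}$ has a negative derivative. Its limit at $+\infty$ is $R(0,\alpha)$. Its limit at $-\infty$ is infinite if $\sigma>0$, and is $\psi(\alpha)$ if $\sigma=0$. So $s(\alpha)$ exists exactly when $\alpha>\alpha_0$ and either $\sigma>0$ or $\psi(\alpha)>\delta$. It is then unique and analytic, with

$$s'=\frac{\rho_x}{2\delta\sigma^2e^{-2s}-\rho_s}.\tag{A.1}$$

Outside the Crescent regime, the solution set is $I$. In the Crescent regime, note that $\psi$ is strictly convex with $\psi'(0)<0$, so $\alpha_*>0$. Since $R(0,\alpha_*)<\psi(\alpha_*)=\delta$, we get $\alpha_*>\alpha_0$. The solution set is then $I$, possibly together with an interval $(\alpha_0,\alpha_-)$, where $\alpha_-\le\alpha_*$ and $\psi(\alpha_-)=\delta$. Because $\rho(s,\alpha)<\psi(\alpha)$ for finite $s$, we have $s(\alpha)\to-\infty$ as $\alpha\downarrow\alpha_*$ or $\alpha\uparrow\alpha_-$.

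*The identity (4.6).* Differentiating the second equation in (4.5) gives

$$U'+\alpha U=s'\Big(\delta\sigma^2e^{-2s}-\int_0^\alpha xG_s\,dx\Big).$$

The bracket is positive. It equals $N$ by (4.1), (4.4) and (4.5).

*Calibration.* We have $\delta\lambda/\alpha=e^s(\delta-U)$ and $\delta-U=N+\alpha\rho_x/2$. Therefore

$$\big(e^s(\delta-U)\big)'=\alpha e^s\big(U+s'\rho_x/2\big)>0,$$

using (A.1). Outside the Crescent regime, $\{\lambda>0\}$ is thus a half-line in $I$. In the Crescent regime, $e^s(\delta-U)$ tends to zero at $\alpha_*$ and at $\alpha_-$. So $\lambda>0$ on $I$, and $\lambda<0$ on $(\alpha_0,\alpha_-)$. In both cases $\lambda$ is continuous and strictly increasing where it is positive. It takes every positive value by Lemma 2.1.

*Critical points.* Let $K=e^{x^2/2}G$. With $\mu=e^{-s}\Pi$,

$$K(s,x)=\mathbb E\int_0^\infty\Big[\phi(y-\mu)e^{-x(y-\mu)}+\phi(y+\mu)e^{-x(y+\mu)}\Big]dy .$$

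Thus $K_{xx}>0$, and $K\to\infty$ as $x\to\infty$. Since $\rho_x=2e^{-x^2/2}K_x$, (A.1) shows that $s''>0$ wherever $s'=0$. So $s$ has no local maximum, and it has at most one critical point in $I$.

*Part (a).* Since $s\to-\infty$ at $\alpha_*$, a strict local minimum would be preceded by a local maximum. Hence $s'>0$. It follows that $U$ and $\mathrm{tpp}=\mathbb EP(e^{-s}M,\alpha)$ have negative derivatives, and that $\mathrm{tpp}\to1$ at $\alpha_*$. By (4.6), $U'>-\alpha U$, so

$$(\log\mathrm{fdp})'<\alpha-\phi(\alpha)/\Phi(-\alpha)<0 .$$

By (4.2), $\alpha^2U\le1+\delta$, and so $\mathrm{tpp}\to0$. Finally, $\delta\le R(0,\alpha)+e^{-2s}\mathbb E\Pi^2$, so $s$ is bounded above. For $\mu\neq0$ we have $P(\mu,\alpha)/\Phi(-\alpha)\to\infty$, and Fatou's lemma gives $\mathrm{fdp}\to0$.

*Part (b).* We first show that $s'<0$ somewhere. If $\delta\le1$, then $\alpha_0>0$ or $\sigma>0$. So $\rho(s,\alpha_0)+\delta\sigma^2e^{-2s}>\delta$ for every finite $s$, which forces $s(\alpha)\to\infty$ as $\alpha\downarrow\alpha_0$. If $\delta>1$, then $\sigma>0$. Since $\rho(s,0)=1$, the solution extends smoothly to $\alpha=0$, where $\rho_x=2G_x<0$.

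Suppose that $s'<0$ on all of $I$. By (4.2), $\mathbb E\min\{(e^{-s}\Pi+W)^2,\alpha^2\}\le1+\delta$, so $s$ decreases to a finite limit $s_\infty$. Choose $x_1$ with $K_x(s_\infty,x_1)>0$. For large $\alpha$,

$$K_x(s(\alpha),\alpha)\ge K_x(s(\alpha),x_1)>0,$$

which gives $s'(\alpha)>0$, a contradiction. Hence $\alpha^\circ$ exists. At $\alpha^\circ$ we have $\delta-U=N>0$, so $\lambda>0$. ∎

### A.2 Proof of Theorem 2(a)

Since $d\le1$, we may assume that $\Lambda$ exceeds a constant depending on $\delta$ and $\epsilon$. Set

$$A=\sqrt\Lambda,\qquad \chi=e^{-\Lambda/70},\qquad k=\lfloor\Lambda/1000\rfloor,\qquad \vartheta=e^{-4}/2,\qquad C_0=\frac{4(1+\delta)}{\epsilon\vartheta}.$$

Let $\mathcal L_i(s)=\mathbb E\exp(-e^{-2s}M_i^2/2)$, which is a $1$-Lipschitz function of $s$. Both lemmas below assume the hypothesis of Theorem 2(a).

**Lemma A.1.** *For $\alpha\in(\alpha_*,A]$, each of the quantities*

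$$\mathcal L_i(s_i(\alpha)),\qquad\rho_{i,x}(s_i(\alpha),\alpha),\qquad\rho_{i,s}(s_i(\alpha),\alpha)$$

*differs by at most $\chi$ between $i=1$ and $i=2$.*

*Proof.* The point of $\Gamma(\Pi_1)$ at $\alpha$ is within $2e^{-\Lambda}$ of the point of $\Gamma(\Pi_2)$ at some $\alpha'$. Since $U\ge2\Phi(-\alpha)$, we have $\mathrm{fdp}\le1-\epsilon$ on both curves. So (2.2) gives

$$|U_1(\alpha)-U_2(\alpha')|+|V(\alpha)-V(\alpha')|\le Ce^{-\Lambda}.$$

On $[0,A+1]$ we have $|V'|\ge c\,\phi(A+1)$. Hence $\alpha'\le A+1$ and $|\alpha-\alpha'|\le Ce^{-\Lambda}/\phi(A+1)$. By Lemma 4.1(a), $|U_2'|\le A+1$ between $\alpha$ and $\alpha'$. We conclude that $|U_1-U_2|\le e^{-\Lambda/3}$ on $(\alpha_*,A]$.

Let $F(x)=G_1(s_1(\alpha),x)-G_2(s_2(\alpha),x)$ on $[0,\alpha]$. Lemma 4.2 gives $\int_0^\alpha x|F|\,dx\le e^{-\Lambda/7}$. As $F$ is $1$-Lipschitz and $\alpha>\alpha_*$, this integral is at least $c\|F\|_\infty^3$. Since $F'''$ is bounded, the Landau–Kolmogorov inequality on intervals of length $\alpha_*$ gives

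$$\|F\|_\infty+\|F'\|_\infty+\|F''\|_\infty\le C\|F\|_\infty^{1/3}\le Ce^{-\Lambda/63}.$$

Now $-G_x(s,0)=2\phi(0)(1-\epsilon+\epsilon\mathcal L(s))$. By this identity and (4.1)–(4.3), each of the three differences is at most $CA^3e^{-\Lambda/63}\le\chi$. ∎

The next lemma compares the priors at a single scale. Passing from moments to transport distance by polynomial approximation is a known technique (see Kong and Valiant, 2017). Only high moments are available here, so we use incomplete polynomials in the sense of Lorentz (1977).

**Lemma A.2.** *Suppose that $r>0$ satisfies $\mathbb P(M_1>r/2)\ge C_0/k$ and $\mathbb E[M_1/r;\,M_1\le r]\ge1/(2k)$. Then there is $r'>0$ such that*

$$\int_0^1\big|\min\{Q_1/r,2\}-\min\{Q_2/r',2\}\big|\,da\le C/k .$$

*Proof.* Rescale so that $r=1$, and let $S=\{s:\vartheta k\le e^{-2s}/2\le2k\}$.

*Step 1: synchronizing the two noise levels.* For $s\in S$, (4.2) and the first assumption give

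$$\rho_1(s,A)+1\ge\epsilon\cdot\frac{C_0}k\cdot\frac12\cdot\frac{\vartheta k}2=1+\delta .$$

Thus $s\le s_1(A)$. So $S=s_1(I_S)$ for an interval $I_S\subset(\alpha_*,A]$.

For $\alpha>\alpha_*$ we have $1-P(\mu,\alpha)\ge(1-2\Phi(-\alpha_*))e^{-\mu^2/2}$. The second assumption implies $\mathbb E[M_1^2;M_1\le1]\ge1/(4k^2)$. Hence, for $\alpha\in I_S$ and $\mu=e^{-s_1(\alpha)}M_1$,

$$-\rho_{1,s}(s_1(\alpha),\alpha)=2\epsilon\,\mathbb E\big[\mu^2(1-P(\mu,\alpha))\big]\ge\frac{c\,e^{-2k}}k\ge e^{-3k}\ge\chi^{1/4}.$$

Along each boundary, $0<\rho_{i,x}\le2A$. So (A.1) and Lemma A.1 give $|s_1'-s_2'|\le CA\sqrt\chi$ on $I_S$. Rescale $\Pi_2$ so that $s_1=s_2$ at one point of $I_S$; this choice defines $r'$. Then $|s_1-s_2|\le C\Lambda\sqrt\chi$ on $I_S$. By Lemma A.1 again, $|\mathcal L_1-\mathcal L_2|\le C\Lambda\sqrt\chi$ on $S$. With $Y_i=e^{-M_i^2}$, this implies

$$|\mathbb EY_1^j-\mathbb EY_2^j|\le C\Lambda\sqrt\chi\qquad\text{for all integers }\vartheta k\le j\le2k.\tag{A.2}$$

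*Step 2: polynomial approximation.* By Kantorovich duality, it suffices to prove $|\mathbb EF(M_1)-\mathbb EF(M_2)|\le C/k$ for every $1$-Lipschitz $F$ that vanishes on $[2,\infty)$.

Put $\widetilde F(t)=F(\sqrt{-\log t})$, which vanishes for $t\le2\vartheta$. The even periodic function $v\mapsto\widetilde F(\cos^2(v/2))$ is Lipschitz with an absolute constant. Jackson's theorem therefore gives an algebraic polynomial $q$ of degree at most $k$ with $|\widetilde F-q|\le C/k$ on $[0,1]$.

Let $B(t)=\mathbb P(\mathrm{Bin}(k,t)\ge\vartheta k)$. This polynomial is divisible by $t^{\lceil\vartheta k\rceil}$ and maps $[0,1]$ into $[0,1]$. By Chebyshev's inequality, $1-B(t)\le C/k$ for $t\ge2\vartheta$. Thus $|\widetilde F-qB|\le C/k$ on $[0,1]$, and $qB$ contains only powers covered by (A.2).

Expand $qB$ in shifted Chebyshev polynomials. The coefficients of this expansion are bounded, because $qB$ is bounded on $[0,1]$. The monomial coefficients of the $j$th shifted Chebyshev polynomial have absolute sum at most $6^j$. So those of $qB$ have absolute sum at most $C\,36^k$. It follows that

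$$|\mathbb EF(M_1)-\mathbb EF(M_2)|\le C/k+C\,36^k\Lambda e^{-\Lambda/140}\le C/k .\qquad∎$$

*Proof of Theorem 2(a).* It remains to combine the scales, of which there may be infinitely many. Define

$$e(b)=\int_0^b\Big|\frac{Q_1(a)}{Q_1(b)}-\frac{Q_2(a)}{Q_2(b)}\Big|\,da,\qquad w_i(b)=\int_0^b\frac{Q_i(a)}{Q_i(b)}\,da .$$

Then $d=2\int_0^1e(b)\,db$ and $e\le\min\{1,w_1+w_2\}$. The values of $b$ with $b>1-C_0/k$, or with $\max_iw_i(b)\le1/k$, contribute at most $C/k$. By symmetry, it suffices to bound the integral of $e$ over

$$\mathcal B=\{b\le1-C_0/k:\ w_1(b)\ge w_2(b),\ w_1(b)>1/k\}.$$

For $j\in\mathbb Z$, let

$$\mathcal B_j=\{b\in\mathcal B:2^{j-1}<Q_1(b)\le2^j\},\qquad m_j=\mathbb E[2^{-j}M_1;\,M_1\le2^j].$$

Summing a geometric series shows that $\sum_jm_j\le2$.

If $b\in\mathcal B_j$, then $m_j\ge w_1(b)/2$ and $\mathbb P(M_1>2^{j-1})\ge1-b$. So Lemma A.2 applies with $r=2^j$ whenever $\mathcal B_j$ is nonempty. Let $f$ and $g$ be the two truncated quantile functions in that lemma. Then $\|f-g\|_1\le C/k$, and $f(b)\in(1/2,1]$ for $b\in\mathcal B_j$.

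Fix $b\in\mathcal B_j$. If $|f(b)-g(b)|\ge1/4$, then

$$e(b)\le2w_1(b)\le16\,m_j|f(b)-g(b)|.$$

Otherwise $g(b)\in(1/4,5/4)$, and neither function is truncated on $(0,b]$. In that case,

$$e(b)=\int_0^b\Big|\frac{f(a)}{f(b)}-\frac{g(a)}{g(b)}\Big|\,da\le4\|f-g\|_1+8\,m_j|f(b)-g(b)|.$$

Integrating over $b$ gives $\int_{\mathcal B_j}e\le(C/k)(|\mathcal B_j|+m_j)$. Summing over $j$ gives $d\le C/k\le C/\Lambda$. ∎

### A.3 Proofs of Theorem 2(b), Theorem 2(c) and Corollary 3.2

**Lemma A.3.** *In the Crescent regime, for all $\alpha,A>\alpha_*$,*

$$|U_1(\alpha)-U_2(\alpha)|\le\Big(2+\frac{\alpha^2}2\Big)\sup_{0\le x\le\alpha}\big|(G_1-G_2)(s_1(\alpha),x)\big|,\tag{A.3}$$

$$\operatorname{dist}\big(\Gamma(\Pi_1),\Gamma(\Pi_2)\big)\le\max_i\mathrm{tpp}_i(A)+\frac{\sup_{(\alpha_*,A]}|U_1-U_2|}{\epsilon V(A)}.\tag{A.4}$$

*Proof.* Write $s_i=s_i(\alpha)$. By (4.3), and because $\rho_i(s_i,\alpha)=\delta$,

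$$2|G_2(s_1,\alpha)-G_2(s_2,\alpha)|\le|\rho_2(s_1,\alpha)-\rho_2(s_2,\alpha)|=|(\rho_2-\rho_1)(s_1,\alpha)|.$$

Together with (4.2), this gives (A.3).

For (A.4), match points with the same $\alpha$ when $\alpha\le A$. Their coordinates differ by $|U_1-U_2|/\epsilon$ and by $V|U_1-U_2|/(U_1U_2)\le|U_1-U_2|/V(A)$. When $\alpha>A$, Lemma 4.1(a) provides $\alpha'\ge A$ with $\mathrm{fdp}_2(\alpha')=\min\{\mathrm{fdp}_1(\alpha),\mathrm{fdp}_2(A)\}$. The second coordinates then differ by at most $|\mathrm{fdp}_1(A)-\mathrm{fdp}_2(A)|$, and both first coordinates are at most $\max_i\mathrm{tpp}_i(A)$. The same argument applies with the models exchanged. ∎

*Proof of Theorem 2(b).* Take the priors (5.1), and let $F(v)=\int_{-x}^x\phi(y-e^{v-s})\,dy$. By Pascal's rule,

$$|(G_1-G_2)(s,x)|=\epsilon\,2^{1-k}\Big|\sum_{j=0}^k(-1)^j\binom kjF\Big(\frac{\pi j}{8k}\Big)\Big|\le2^{1-k}\Big(\frac\pi{8k}\Big)^k\sup_{\mathbb R}|F^{(k)}|.$$

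For real $y$ and $|\arg\mu|\le\pi/8$, we have $\operatorname{Re}(y-\mu)^2\ge-y^2$. Hence $|F|\le e^{x^2}$ on the strip $|\operatorname{Im}v|\le\pi/8$. Cauchy's estimate gives $|F^{(k)}|\le k!\,(8/\pi)^ke^{x^2}$ on $\mathbb R$. Therefore $|(G_1-G_2)(s,x)|\le2^{1-k}e^{x^2}$ for every $s$.

Take $A=\sqrt k/2$. By (A.3), the last term in (A.4) is at most $2^{-k}e^{3k/8+o(k)}$. Since $M_i\ge1$, (4.2) gives $1+\delta\ge(\epsilon/2)\min\{e^{-2s_i(A)},A^2\}$. Thus $e^{-s_i(A)}\le C$ for large $k$. Since $M_i\le2$, it follows that

$$\mathrm{tpp}_i(A)\le2\Phi(C-A)=e^{-k/8+o(k)}.$$

So the curves are within $e^{-k/9}$ for all $k\ge k_0(\delta,\epsilon)$. Take $k=\max\{k_0,\lceil9\Lambda\rceil\}$ and apply (5.2). ∎

*Proof of Theorem 2(c).* Fix $A$, and let $\alpha\in(\alpha_*,A]$ and $K\ge1$. The constant $C_A$ may also depend on $A$. We first claim that, for any prior,

$$\mathbb P\big(1/K\le e^{-s(\alpha)}M\le K\big)\le1/K\quad\Longrightarrow\quad|U(\alpha)-U^\Delta(\alpha)|\le C_A/K.\tag{A.5}$$

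For $0\le\mu<1/K$, the functions $P(\mu,\alpha)$ and $R(\mu,\alpha)$ are within $C_A/K$ of their values at zero. For $\mu>K$, they are within $C_A/K$ of their limits at infinity. So $U(\alpha)$ and $\gamma=\epsilon\,\mathbb P(e^{-s(\alpha)}M>K)$ satisfy both equations in (3.1) up to $C_A/K$. The coefficient of $\gamma$ in the second equation is at least $\alpha_*^2$, which proves (A.5).

Now let $d=d(\Pi_1,\Pi_2)>0$ and $K=d^{-1/3}$. If both priors satisfy the hypothesis of (A.5), then $|U_1(\alpha)-U_2(\alpha)|\le C_A/K$.

Otherwise, say the first prior violates it. By Fubini's theorem, there is $b$ with

$$e^{-s_1(\alpha)}Q_1(b)\in[1/K,K],\qquad\int_0^1|h_{\Pi_1}(a,b)-h_{\Pi_2}(a,b)|\,da\le Kd .$$

Rescale so that $Q_1(b)=Q_2(b)=1$. Then $\tau=e^{s_1(\alpha)}\in[1/K,K]$. Also, $h_{\Pi_i}(a,b)$ equals $Q_i(a)$ for $a<b$ and $1/Q_i(a)$ for $a>b$. For $x\le A$, both $t\mapsto P(t/\tau,x)$ and $t\mapsto P(1/(t\tau),x)$ are $C_AK$-Lipschitz on $(0,1]$. Hence $|(G_1-G_2)(s_1(\alpha),x)|\le C_AK^2d=C_A/K$. By (A.3), we again have $|U_1(\alpha)-U_2(\alpha)|\le C_A/K$.

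Lemma 4.1(a) and (A.4) now give

$$\operatorname{dist}\big(\Gamma(\Pi_1),\Gamma(\Pi_2)\big)\le\frac{1+\delta}{\epsilon A^2}+C_A\,d^{1/3}.$$

Let $d\to0$ and then $A\to\infty$. ∎

*Proof of Corollary 3.2.* The distance $d$ from $\Pi$ to a prior with constant $M$ is $1-H(\Pi)$. So the assertion about $\Gamma^\nabla$ follows from Theorem 2(a) and (c).

If an interval $[r/K,rK]$ has probability $m$ under $M$, then $H\ge m^2/K^2$. Taking $K=H^{-1/4}$ in (A.5) gives $|U-U^\Delta|\le C_AH^{1/4}$ on $(\alpha_*,A]$. In particular, the coordinates of $\Gamma^\Delta$ are nonincreasing in $\alpha$, since they are limits of decreasing functions. By (3.1), they are continuous and tend to zero. So the proof of (A.4) applies with $\Gamma^\Delta$ as the second curve, and $H(\Pi_l)\to0$ implies $\Gamma(\Pi_l)\to\Gamma^\Delta$.

Conversely, suppose that $\Gamma(\Pi_l)\to\Gamma^\Delta$. Choose priors $\Pi_l'$ with $H(\Pi_l')\to0$, such as the lognormal priors of Section 5.2. Then $\operatorname{dist}(\Gamma(\Pi_l),\Gamma(\Pi_l'))\to0$. By Theorem 2(a),

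$$H(\Pi_l)\le H(\Pi_l')+d(\Pi_l,\Pi_l')\to0.\qquad∎$$
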